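# Smoothness and Communication Limits of Agent-Supervisor Event-Triggered Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava, Cavraro and Cortés minimize local costs plus a coupling cost by a gradient flow in which agents request the coupling gradient from a supervisor. We establish limits on two improvements that they left open.

First, we disprove their conjecture that continuously differentiable local costs suffice to exclude Zeno behavior. Their trigger is Zeno-free for all local gradients with a given modulus of continuity exactly when that modulus is Lipschitz. Some causal, descent-preserving trigger is Zeno-free exactly when the modulus satisfies Osgood's condition. In a two-agent dispatch problem with a local cost $|x|^p/p$, their scheme stalls away from the optimizer for an open set of initial states if $1<p<3/2$, and always converges if $3/2\le p<2$.

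Second, suppose agents report one at a time and the supervisor evaluates the coupling at the last reported states. For a large number $n$ of agents and a large condition number $\kappa$, every deterministic scheme of this kind needs $\Omega(n\min\{\sqrt\kappa,n/\log n\}\log(1/\epsilon))$ reports to reach relative accuracy $\epsilon\le0.01$ on some smooth, strongly convex problem. A synchronous scheme matches this bound when $\sqrt\kappa\le n/\log n$.

## I. Introduction

In many networks each agent knows its own cost, while only a supervisor can evaluate the cost that ties the agents together. Srivastava, Cavraro and Cortés [1] let the agents follow a gradient flow with a sampled coupling gradient, which is refreshed whenever one agent's local test fails. They prove descent, a positive minimum inter-event time, and convergence.

Their proof uses twice continuously differentiable local costs, and in [1, Remark 2] they state the belief that one continuous derivative is enough. In their computation-based scenario, each update also collects the states of all agents. Their conclusions propose minimizing the number of updates and refreshing only the state of the triggering agent. We study how much can be gained in each direction.

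*Literature Review:* Inter-event bounds for relative-error triggers usually assume Lipschitz data [2]. Finite-time convergence is known to cause Zeno behavior in some consensus schemes [3], and the same mechanism drives the negative half of Theorem IV.3. In our other examples, updates accumulate while the network is still moving.

In high dimension, smooth strongly convex minimization takes $\Omega(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations [4], [5]. This is the best published bound we know to apply to our reporting model, and it charges only one report per evaluation. An extra factor $n$ is known for coordinate methods with independently sampled blocks and a span restriction [6]. It is also known, up to logarithms, for deterministic methods that see only function values [7], [8]. Those models restrict what each query reveals. In ours, every report buys a complete, exact gradient.

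Our construction borrows the resisting oracle [4], the sequential probabilistic choice of hidden directions [9], the idea of a wall that hides them [10], and the smoothing of hard instances [11], [12]. One step is orthogonal matching pursuit [13].

*Statement of Contributions:* For the dynamics of [1] we find three sharp smoothness thresholds:

- Lipschitz local gradients, for the trigger of [1] to be Zeno-free under arbitrary smooth couplings;
- Osgood's condition, for any causal trigger that guarantees descent to be Zeno-free;
- the exponent $3/2$, for the trigger of [1] to carry a power-law agent through its singular point under a drifting coupling gradient.

For deterministic asynchronous schemes with arbitrary dynamics, we raise the classical lower bound by a factor $n$ when $n,\kappa$ are large and $\sqrt\kappa\le n/\log n$. In that range, asynchrony saves at most a constant factor in the worst case. We do not optimize constants, and we do not treat randomized schemes.

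## II. Preliminaries

Norms are Euclidean, and $e_i$ is the $i$th coordinate vector. The following three lemmas are used only in Section V.

**Lemma II.1** *(Smoothed maximum of affine functions, cf. [11]):* Let $\mathcal A$ be a nonempty compact convex set of affine functions and let $\Lambda>0$. Then
$$M_{\mathcal A}(x)=\max_{\ell\in\mathcal A}\Big\{\ell(x)-\frac{\|\nabla\ell\|^2}{2\Lambda}\Big\}$$
is convex. Its gradient is $\Lambda$-Lipschitz and equals $\nabla\ell$ for any maximizer $\ell$.

*Proof:* Adding the optimality conditions for maximizers $\ell,\ell'$ at $x,x'$ gives $\|\nabla\ell-\nabla\ell'\|^2\le\Lambda(\nabla\ell-\nabla\ell')^\top(x-x')$. So the convex function $M_{\mathcal A}$ has a $\Lambda$-Lipschitz selection of subgradients, which must be its gradient. ∎

For $W>0$, condition a unit exponential random variable on $[0,W]$ and subtract its mean. Call the result $\xi$, so that $\xi\in[-1,W]$. For $\delta>0$ define
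$$S_\delta(a,b)=\mathbb E\max\{a,\,b-\delta\xi\}.$$
This function is convex, nondecreasing in each argument, and satisfies $S_\delta(a+c,b+c)=S_\delta(a,b)+c$. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\delta$. It equals $a$ if $b\le a-\delta$, and equals $b$ if $b\ge a+W\delta$.

**Lemma II.2** *(Nesting without accumulating curvature):* Let $a,b:\mathbb R^n\to\mathbb R$ have $A$- and $K$-Lipschitz gradients, respectively. Suppose that $\|\nabla a-\nabla b\|^2\le B\delta$ wherever $b\ge a-\delta$, and that $K\ge A+B$. Then the gradient of $S_\delta(a,b)$ is Lipschitz with constant $K+B/(e^W-1)$.

*Proof:* Let $G$ be the distribution function of $\xi$ and let $\eta=G((b-a)/\delta)$. Then
$$\nabla S_\delta(a,b)=(1-\eta)\nabla a+\eta\nabla b. \tag{1}$$
On its support, the density of $\xi$ equals $1-G+1/(e^W-1)$. So the pointwise Lipschitz constant of (1) is everywhere at most
$$(1-\eta)A+\eta K+\Big(1-\eta+\frac1{e^W-1}\Big)B\le K+\frac B{e^W-1}.\qquad∎$$

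**Lemma II.3** *(Random directions):* Let $v$ be uniform on the unit sphere of $\mathbb R^d$. For any vector $u$ and any $r$-dimensional subspace $U$,
$$\mathbb E\,e^{u^\top v}\le e^{\|u\|^2/(2d)},\qquad \mathbb P\big(\operatorname{dist}(v,U)^2<\tfrac12\big)\le3^{r/2}(2/3)^{d/2}.$$

*Proof:* The odd moments of $u^\top v$ vanish, and its even moments are at most those of $N(0,\|u\|^2/d)$. The second event has the probability that $\chi_r^2>\chi_{d-r}^2$ for independent chi-square variables. Apply Markov's inequality to $\exp((\chi_r^2-\chi_{d-r}^2)/4)$. ∎

## III. Problem Formulation

The $n$ agents, each with a scalar state, minimize
$$F(x)=f(x)+g(x),\qquad f(x)=\sum_{i=1}^nf_i(x_i).$$

**Assumption 1** *(Costs):* Each $f_i$ is convex and continuously differentiable. The coupling $g$ is convex and $\nabla g$ is $L$-Lipschitz, with the bound $L>0$ known. The function $F$ has a unique minimizer $x^*$, and hence compact sublevel sets.

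We consider two design problems.

(i) *Triggering rules.* Given update times $t_k$, write $x^k=x(t_k)$ and $\Delta_k=t_{k+1}-t_k$, and call $\pi^k=\nabla g(x^k)$ the price. After rescaling time to unit gain, the dynamics of [1] are
$$\dot x_i=-z_i,\qquad z_i=f_i'(x_i)+\pi_i^k,\qquad t_k\le t<t_{k+1}. \tag{2}$$
Solutions are unique forward in time because $f_i'$ is monotone. Fix $\sigma\in(0,1)$ and put $\gamma=L/\sigma$. The rule of [1] updates as soon as
$$\gamma|x_i-x_i^k|=|z_i|\ne0\quad\text{for some }i. \tag{3}$$

An execution is *Zeno* if it has infinitely many updates in bounded time. It *stalls* if, in addition, $x^k$ converges to a point other than $x^*$.

A rule is *causal* if it is a deterministic function of $f$, $L$, the past trajectory, and the values and gradients of $g$ at past updates. It is *local and memoryless* if each agent computes a waiting time in $(0,\infty]$ from $(f_i,L,x_i^k,\pi_i^k)$, and $\Delta_k$ is the least of these. It is *safe* if $F$ is nonincreasing on every instance under consideration.

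Rule (3) is local and memoryless. It ensures
$$\|\nabla F(x)-z\|\le\sigma\|z\|,\qquad\text{so}\qquad\dot F\le-\tfrac{1-\sigma}4\|\nabla F(x)\|^2. \tag{4}$$
Thus it is safe, and its non-Zeno executions converge to $x^*$. Its Zeno executions have a limit because their speed is bounded.

(ii) *Reporting schemes.* The supervisor stores a vector $\hat x$, initially $x^0$. A *report* by agent $i$ overwrites $\hat x_i$ with any real number. Initially and after each report, the supervisor broadcasts $g(\hat x)$ and $\nabla g(\hat x)$. A synchronous update counts as $n$ reports.

Who reports, what is reported, when to stop and what to output may be any deterministic functions of $f$, $L$ and all past broadcasts. An output $x$ is an *$\epsilon$-solution* if
$$F(x)-F(x^*)\le\epsilon\,\big(F(x^0)-F(x^*)\big).$$

To allow momentum and extrapolation, we let the supervisor keep up to $n/50$ vectors, including $\hat x$, all initially $x^0$. It may replace them at any time by adaptively chosen linear combinations of them. A report by agent $i$ may overwrite the $i$th entry of each.

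*Remark 1 (Role of the supervisor):* As in [1], the supervisor evaluates $g$ on the agents' data. A supervisor that runs its own search over $g$ is outside the model. •

## IV. Smoothness Limits for Event-Triggered Coordination

Let $\tau_\gamma(x,\pi)$ be the time that an agent with state $x$ and held price $\pi$ takes to satisfy (3). It is nonincreasing in $\gamma$. Put $T_\gamma(h)=h^{-1}\ln(1+h/\gamma)$.

**Lemma IV.1** *(Waiting time):* Suppose $z=f_i'(x)+\pi\ne0$. The agent triggers at the unique point $y$ with
$$f_i'(y)+\pi+\gamma(y-x)=0,$$
and $|y-x|/|z|\le\tau_\gamma\le1/\gamma$. If the difference quotients of $f_i'$ between $x$ and $y$ are at most $h$, then $\tau_\gamma\ge T_\gamma(h)$. If they are at least $h$, then $\tau_\gamma\le T_\gamma(h)$.

*Proof:* The agent moves monotonically toward $y$. Its speed at an intermediate point $s$ is $\gamma|y-x|+|f_i'(s)-f_i'(y)|$, which is at most $|z|$. Integrate the reciprocal of the speed. ∎

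A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal P_\omega$ consist of the instances with $|f_i'(a)-f_i'(b)|\le\omega(|a-b|)$ for all $i,a,b$.

**Theorem IV.2** *(Lipschitz threshold):* Let $H=\sup_{r>0}\omega(r)/r$. If $H<\infty$, rule (3) satisfies $\Delta_k\ge T_\gamma(H)$ throughout $\mathcal P_\omega$. If $H=\infty$, it has a stalling execution on a two-agent instance in $\mathcal P_\omega$ whose coupling is strongly convex and $C^\infty$.

*Proof:* The first claim follows from Lemma IV.1. For the second, take $f_2=0$ and $f_1'=\phi$, where $\phi$ is odd, constant on $[1,\infty)$, and
$$\phi(r)=\tfrac12\min\{\omega(r),\,r\ln(e/r)\},\qquad0<r\le1.$$
Since $\phi$ is concave on $[0,\infty)$, it has modulus $\omega$. Its least difference quotient on $[0,d]$ tends to infinity as $d\to0$.

By Lemma IV.1, the price $-\phi(d)-\gamma d$ takes agent 1 from $0$ to a trigger at $d$. The price $\gamma d$ takes it from $d$ back to a trigger at $0$. Both durations tend to zero with $d$, and both are at least $1/(\gamma+\ln(e/d))$.

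Concatenate these round trips for $d_0\ge d_1\ge\cdots\to0$, with $d_0\le1$, chosen so that $\sum_k\Delta_k<1/\gamma$. This prescribes $x_1^k$, $\pi_1^k$ and $\Delta_k$. Also prescribe
$$x_2^0=1,\qquad x_2^{k+1}=(1-L\Delta_k/2)\,x_2^k.$$
Then $x_2^k\ge1/2$ and $x_2^k-x_2^{k+1}\ge L\Delta_k/4$.

We now build a coupling that produces these prices. For $k\in\{2j,2j+1\}$, center at $x_2^k$ a scaled copy of a fixed smooth bump, constant near its center, with height and radius
$$b_k=\pi_1^k-\tfrac L2x_1^k,\qquad w_k=\frac{L}{9(\gamma+\ln(e/d_j))}.$$
The supports are disjoint, and $|b_k|\le d_j(\gamma+\ln(e/d_j))$. Thus $b_k/w_k^q\to0$ for every $q$. The sum $\beta$ of the bumps is therefore $C^\infty$, and its $C^2$ norm tends to zero with $d_0$.

Let $\chi$ be smooth and compactly supported, with $\chi(s)=s$ on $[-1,1]$. Set
$$g(x)=\tfrac L4\|x\|^2+\chi(x_1)\beta(x_2).$$
For small $d_0$ the eigenvalues of $\nabla^2g$ lie in $[L/4,L]$. Moreover $\nabla g(x^k)=(\pi_1^k,Lx_2^k/2)$. Agent 2 has waiting time $1/\gamma$ and never triggers, so the prescribed sequence is the execution. At its limit, $\nabla_2F\ge L/4>0$. ∎

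A different rule, even a centralized one with memory, can go only slightly further.

**Theorem IV.3** *(Osgood threshold):* A causal rule that is safe and Zeno-free throughout $\mathcal P_\omega$ exists if and only if $\int_0^1dr/\omega(r)=\infty$.

*Proof:* Suppose the integral diverges, and update when $\gamma\|x-x^k\|=\|z\|\ne0$. Then (4) holds. In a Zeno execution, $\|z(t_{k+1}^-)\|=\gamma\|x^{k+1}-x^k\|\to0$, so the limit is $x^*$. On the bounded trajectory, $r=\|x-x^*\|$ satisfies
$$|\dot r|\le\frac{\sqrt n\,\omega(r)+Lr}{1-\sigma}\le C\omega(r)$$
for some constant $C$. As in Osgood's uniqueness argument, $r$ cannot pass from a positive value to zero in finite time. So no execution is Zeno.

Suppose the integral converges. Take one agent with $f_1'(x)=\frac12\operatorname{sign}(x)\,\omega(|x|)$, $g=0$ and $x^0=1$. The state reaches $0$ at a finite time $T$.

If a causal rule makes finitely many updates before $T$, let $x^k>0$ be the state at the last one. The coupling $\tilde g(x)=\frac L2\max\{x^k-x,0\}^2$ gives the same samples, and hence the same execution before $T$. But $(f_1+\tilde g)'<0$ near $0$, so the cost increases as the state approaches $0$. The rule is therefore not safe. ∎

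The example in Theorem IV.2 is finely tuned, and the one in Theorem IV.3 ends at the optimizer. We next exhibit stalling from an open set of initial states. For $g\in C^2$ define
$$u(x)=-\nabla_1g(x),\qquad\nu(x)=e_1^\top\nabla^2g(x)\nabla F(x).$$
Thus $\nu$ is the rate of change of $u$ along the exact gradient flow. Call $\bar x$ a *crossing* if $\bar x_1=u(\bar x)=0$ and $\nu(\bar x)\ne0$.

**Theorem IV.4** *(The critical exponent is 3/2):* Let $f_1(x_1)=|x_1|^p/p$ with $1<p<2$, and let $g\in C^2$.

1. If $p<3/2$, then for every safe, local and memoryless rule, including (3), each neighborhood of a crossing contains a nonempty open set of initial states whose executions stall.
2. If $p\ge3/2$ and $f_2',\dots,f_n'$ are locally Lipschitz, then the limit of any Zeno execution of (3) satisfies $x_1=u=\nu=0$. In particular, it is not a crossing.

*Proof:* Put $\alpha=p-1$, $\phi=f_1'$ and $u_k=u(x^k)$, so that $z_1=\phi(x_1)-u_k$. At a crossing $\bar x$ we may assume $\nu(\bar x)=-2c<0$, by reflecting $x_1$ if necessary. By continuity there is a closed ball $\mathcal N$ around $\bar x$, not containing $x^*$, such that
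$$-3c\le\dot u=e_1^\top\nabla^2g(x)\,z\le-c\qquad\text{whenever }x,x^k\in\mathcal N. \tag{5}$$

*Part 1.* We first show that safety gives a constant $\tau_0>0$ such that
$$\Delta_k\le\tau_L(x_1^k,\pi_1^k)\qquad\text{whenever }\tau_L(x_1^k,\pi_1^k)<\tau_0. \tag{6}$$
Let $\tau_0$ be the least waiting time of agents $2,\dots,n$ when each has cost $s^2/2$, state $0$ and price $0$. Give them these data, start agent 1 at $x_1^k$, and use the coupling $\pi_1^kx_1+\frac L2(x_1-x_1^k)^2$. Until the next update,
$$\dot F=-|z_1|\big(|z_1|-L|x_1-x_1^k|\big).$$
This is positive just after time $\tau_L$, so agent 1's waiting time is at most $\tau_L$. Since that waiting time depends only on its own data, (6) follows.

Fix a small $\bar u>0$. Consider initial states in the open ball with the same center as $\mathcal N$ and half its radius, satisfying
$$0<u<\phi(x_1)<2u,\qquad u<\bar u. \tag{7}$$
This set is open. It contains points arbitrarily near $\bar x$: since $\nabla_1F(\bar x)=0$ and $\nu(\bar x)\ne0$, some $\nabla^2_{1j}g(\bar x)$ with $j\ne1$ is nonzero, so $x\mapsto(x_1,u)$ is locally onto.

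Suppose (7) holds at $t_k$, and consider the following interval for as long as the state remains in $\mathcal N$. Agent 1 moves in a region where
$$\phi'\ge h:=\alpha(2u_k)^{1-1/\alpha}.$$
Because $\alpha<1/2$, we have $hu_k\to\infty$ and $T_L(h)=o(u_k)$ as $u_k\to0$. For small $\bar u$, Lemma IV.1, (5) and (6) therefore give
$$\tfrac34u_k\le u\le u_k<\phi(x_1)$$
throughout the interval. At a zero of $w=2u-\phi(x_1)$ we would have $z_1\ge u_k/2$, and so
$$\dot w\ge-6c+hu_k/2>0.$$
Hence $w$ stays positive and (7) persists.

Since $u>0$ and $\dot u\le-c$, the total elapsed time is less than $\bar u/c$. The speed is bounded on $\mathcal N$, so for small $\bar u$ the state cannot leave $\mathcal N$ in that time. Every interval is finite by (6). Thus the execution is Zeno, with a limit in $\mathcal N$.

*Part 2.* Let $\bar x$ be the limit of a Zeno execution. By Lemma IV.1, all late updates come from agent 1, and $\bar x_1=0$. The trigger equation
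$$\phi(x_1^{k+1})-u_k=\gamma(x_1^k-x_1^{k+1})$$
then gives $u(\bar x)=0$. Suppose $\bar x$ is a crossing. By (5), $u_k\ge c\Delta_k>0$ for all large $k$.

Let $b=u_k^{1/\alpha}$, so that $\phi(b)=u_k$, and let $h=2b^{\alpha-1}$. Then $|\phi(s)-\phi(b)|\le h|s-b|$ for every $s$. For $s\ge0$ this follows from concavity, and for $s<0$ from $|s|^\alpha+b^\alpha\le2(|s|+b)^\alpha$. Consequently
$$|x_1^{k+1}-b|\ge e^{-h\Delta_k}|x_1^k-b|>0.$$

Let $h_k'$ be the infimum of the difference quotients of $\phi$ between $x_1^k$ and $b$. Both points tend to $0$, so $h_k'\to\infty$. The trigger equation gives $h_k'|x_1^{k+1}-b|\le\gamma|x_1^k-b|$. Since $\alpha\ge1/2$, for large $k$ we obtain
$$\Delta_k\ge\tfrac12u_k^{1/\alpha-1}\ln(h_k'/\gamma)\ge\tfrac12u_k\ln(h_k'/\gamma).$$
This contradicts $u_k\ge c\Delta_k$. ∎

*Remark 2 (Projected dynamics):* The stalling executions of (3) are bounded. In a large enough box the projection in the constrained scheme of [1] is inactive along them, so that scheme stalls too. •

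## V. Communication Limits for Asynchronous Coordination

We now allow arbitrary dynamics and count reports. Let the $f_i$ be $\mu$-strongly convex, put $\kappa=L/\mu$, and assume
$$m:=\Big\lfloor\min\Big\{\frac{\sqrt\kappa}{42},\ \frac n{5000\ln n}\Big\}\Big\rfloor\ge100. \tag{8}$$
Set $J=\lceil m\ln m\rceil$, $\rho=1-7/m$, $a_j=\rho^{j-1}$ for $j\ge1$, and $r_0=a_{J+1}/20$. Then $J\le n/10$ and
$$\sum_{s\ge j}a_s^2\le ma_j^2/7. \tag{9}$$

A *phased method* is a deterministic procedure of the following form. At the start of phase $j$ it names a family $\mathcal E_j$ of at most $e^{n/10}$ affine subspaces, each of dimension at most $n/20$. It then evaluates $F$ and $\nabla F$ at up to $n$ points, chosen adaptively in their union. We will see that $\lfloor n/50\rfloor$ consecutive reports form one phase.

The adversary below moves the apparent minimizer once per phase, in a direction that none of these subspaces can approximate.

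**Proposition V.1** *(One epoch):* For every phased method there are a function $F$ and a point $c$, with $1\le\|c\|\le\sqrt{m/7}$, such that:

- (a) $F-\frac12\|x\|^2$ is convex with a $\kappa$-Lipschitz gradient;
- (b) $F(0)\le9m$, and $F(x)\ge\|x\|^2-m$ with equality for $\|x\|\ge20m$;
- (c) $F(x)=\|x-c\|^2$ for $\|x-c\|\le r_0$;
- (d) $F(x)\ge(m-1)a_j^2$ at each point evaluated in phase $j\le J$.

*Proof:* We choose orthonormal vectors $v_1,\dots,v_J$, one at the start of each phase, and put $c_j=\sum_{s\le j}a_sv_s$ and $c=c_J$. We use Lemma II.1 with $\Lambda=32m^2$, and $S_\delta$ with $W=m/10$.

*Step 1: decreasing envelopes.* Let $P_j$ be the projection onto $\{v_1,\dots,v_{j-1}\}^\perp$, and let $D_j=P_j+m^{-1/2}(I-P_j)$. For $j\le J+1$ define
$$X_j(x)=\big(a_j,\,D_j(x-c_{j-1})\big),\qquad\Psi_j=ma_j\|X_j\|,\qquad q_j=\tfrac12\|x-c_{j-1}\|^2.$$
Note that $\Psi_j\ge ma_j^2$. With $y=v_j^\top(x-c_{j-1})$ we have $a_j^2+y^2\le\|X_j\|^2$, so
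$$\|X_{j+1}\|^2\le\|X_j\|^2+\frac{(y-a_j)^2}m\le\Big(1+\frac2m\Big)\|X_j\|^2,$$
$$q_{j+1}-q_j=\tfrac12a_j^2-a_jy\le\tfrac2m\Psi_j.$$
Since $\rho(1+1/m)(1+2/m)\le1-4/m$, it follows that $\Psi_{j+1}\le\Psi_j$ and
$$q_{j+1}+\Big(1+\frac2m\Big)\Psi_{j+1}\le q_j+\Big(1-\frac2m\Big)\Psi_j. \tag{10}$$

*Step 2: good directions.* Let $\mathcal D_j$ be the set of points evaluated before phase $j$. Call a unit vector $v$ in the range of $P_j$ *good* if
$$\operatorname{dist}\big(v,\,P_j\operatorname{span}(E\cup\mathcal S)\big)^2\ge\tfrac12$$
for every $E\in\mathcal E_j$ and every $\mathcal S\subseteq\mathcal D_j$ with $|\mathcal S|\le25m$.

There are at most $n^{50m}\le e^{n/100}$ such sets $\mathcal S$. Each span has dimension at most $n/10$, while $P_j$ has rank at least $9n/10$. By Lemma II.3, a uniform $v$ fails a given condition with probability at most $e^{-n/8}$. So it is good with probability at least $1-\beta$, where $\beta=e^{-3n/200}$. Step 5 selects a good $v_j$.

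*Step 3: a barrier for the whole phase.* Let $\mathcal A_j$ consist of the affine functions $\ell=ma_jw^\top X_j$ such that
$$\|w\|\le8,\qquad\ell(c_j)\le-ma_j^2,\qquad\ell\le(1+1/m)\Psi_j\ \text{ on }\mathcal D_j.$$
This set is compact and convex, and it contains the constant $-ma_j^2$. Its members satisfy $\|\nabla\ell\|\le8ma_j$ and $\ell\le8\Psi_j$.

We claim that for each $x\in E\in\mathcal E_j$ there is $\ell\in\mathcal A_j$ with $\ell(x)=\Psi_j(x)$. Put
$$u=X_j(x)/\|X_j(x)\|,\qquad\zeta=(1,v_j)=X_j(c_j)/a_j.$$
Start with $U=\operatorname{span}\{u\}$, and let $r$ denote the component of $\zeta$ orthogonal to the current $U$. As long as some $y\in\mathcal D_j$ satisfies
$$\big(r^\top X_j(y)\big)^2>\frac2{25m}\operatorname{dist}(X_j(y),U)^2,$$
add $X_j(y)$ to $U$.

Each addition lowers $\|r\|^2\le2$ by more than $2/(25m)$, so there are at most $25m$ additions. The nonexpansive linear map $(a,b)\mapsto P_jb$ sends $\zeta$ to $v_j$ and $X_j(y)$ to $P_jy$. Since $v_j$ is good, the final residual has $\|r\|^2\ge1/2$.

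Take $w=u-5r$. Then $\|w\|^2\le51$, $w^\top X_j(x)=\|X_j(x)\|$, and $w^\top\zeta\le\sqrt2-5/2<-1$. For $y\in\mathcal D_j$, the stopping condition and Cauchy–Schwarz give
$$w^\top X_j(y)\le|u^\top X_j(y)|+\sqrt{2/m}\,\operatorname{dist}(X_j(y),U)\le\sqrt{1+2/m}\,\|X_j(y)\|.$$
This proves the claim.

*Step 4: the replies.* Put $h_0=\|x\|^2-m$ and $a_0=1$. During phase $j$, reply with the value and gradient of
$$S_{a_0^2}\Big(h_0,\,S_{a_1^2}\big(h_1,\dots S_{a_{j-1}^2}(h_{j-1},\,q_j+M_{\mathcal A_j})\dots\big)\Big). \tag{11}$$
When the phase ends, let $\mathcal B_j$ consist of the constant $-ma_j^2$ and one maximizer in $M_{\mathcal A_j}$ for each point evaluated in the phase. Define
$$h_j=q_j+M_{\operatorname{conv}\mathcal B_j}.$$
At those points, $h_j$ and $q_j+M_{\mathcal A_j}$ have the same values and gradients. The quadratic penalty in $M_{\mathcal A_j}$ is at most $a_j^2\le\Psi_j/m$. Hence Step 3 gives
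$$h_j\ge q_j+(1-1/m)\Psi_j\quad\text{at the points of phase }j, \tag{12}$$
$$h_j\le q_j+(1+1/m)\Psi_j\quad\text{on }\mathcal D_j. \tag{13}$$

*Step 5: keeping old pieces low at $c$.* Let $\theta=128\ln n$. For $s\le j$ and $\ell\in\mathcal B_s$, put
$$Z_j(s,\ell)=\exp\Big(\frac{\theta\,\nabla\ell^\top(c_j-c_s)}{8ma_s^2}-\frac{\theta^2\|c_j-c_s\|^2}{na_s^2}\Big).$$
For $s<j$ and uniform $v_j$, Lemma II.3 gives $\mathbb EZ_j(s,\ell)\le Z_{j-1}(s,\ell)$. We can therefore choose a good $v_j$ that multiplies the sum of the existing terms by at most $(1-\beta)^{-1}$.

Each phase adds at most $n+1$ terms, each equal to one. So every final term is at most $J(n+1)(1-\beta)^{-J}\le n^2$. By (8) and (9),
$$\frac{\nabla\ell^\top(c-c_s)}{8ma_s^2}\le\frac{2\ln n}\theta+\frac{\theta m}{7n}\le\frac1{32}.$$
Since $\ell(c_s)\le-ma_s^2$ and $q_s(c)\le ma_s^2/14$, we get
$$h_s(c)\le-\tfrac23ma_s^2,\qquad1\le s\le J. \tag{14}$$

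*Step 6: the final function.* Let
$$h_{J+1}(x)=q_{J+1}(x)+\max_{\|w\|\le a_{J+1}}\big\{w^\top(x-c)-\tfrac12\|w\|^2\big\}.$$
This function has a $2$-Lipschitz gradient, equals $\|x-c\|^2$ for $\|x-c\|\le a_{J+1}$, and is everywhere at most $q_{J+1}+\Psi_{J+1}$. Define
$$F_{J+1}=h_{J+1},\qquad F_j=S_{a_j^2}(h_j,F_{j+1}),\qquad F=F_0.$$

Let $x$ be evaluated in phase $j$. Downward induction using (10), (13) and $a_s^2\le\Psi_s/m$ shows that
$$F_s(x)\le q_s(x)+(1+2/m)\Psi_s(x)\qquad\text{for all }s>j.$$
Then (10) and (12) give $F_{j+1}(x)\le h_j(x)-a_j^2$. So $F_j$ and $h_j$ have the same value and gradient at $x$, and the replies (11) are those of $F$. Also $F\ge h_j$, so (12) proves (d).

On the ball $\|x-c\|\le r_0$ we have $\|\nabla h_j\|\le9ma_j$ for $1\le j\le J$. By (14), $h_j\le-Wa_j^2$ on this ball, and the same bound holds for $j=0$. Since $h_{J+1}\ge0$, we get $F=h_{J+1}$ there. This proves (c).

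By (1), $\nabla F_{j+1}$ is a convex combination of the $\nabla h_s$ with $s>j$. Thus
$$\|\nabla F_1-x\|\le9m,\qquad\|\nabla F_{j+1}-\nabla h_j\|\le17ma_j\quad(j\ge1).$$
Since $\Psi_s(0)\le\Psi_1(0)=m$, we have $F_1(0)\le m/14+8m+m/7\le9m-1$. Hence $F(0)\le9m$, and
$$h_0-F_1\ge\tfrac12\|x\|^2-9m\|x\|-10m>1\qquad\text{for }\|x\|\ge20m.$$
This proves (b).

For $\|x\|\le20m$ we have $\|\nabla F_1-\nabla h_0\|\le29m$. Apply Lemma II.2 at each level with $A=33m^2$ and $B=841m^2$, starting from $K=A+B$. Since $J+1\le e^W-1$, the gradient of $F$ is Lipschitz with constant
$$A+2B=1715m^2\le\kappa-1.$$
Finally, $F-\frac12\|x\|^2$ is the same nested expression in the convex functions $h_j-\frac12\|x\|^2$, so it is convex. This proves (a). ∎

Properties (b) and (c) let us place a new epoch inside the previous one. This reaches any accuracy without increasing $n$ or $\kappa$.

**Theorem V.2** *(Lower bound on reports):* Assume (8) and $0<\epsilon\le0.01$. Let $f_i(x_i)=\mu x_i^2/2$ and $x^0=0$. Suppose a deterministic reporting scheme outputs an $\epsilon$-solution after at most $N$ reports, for every convex $g$ with an $L$-Lipschitz gradient. Then
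$$N\ge10^{-4}\,nm\ln(1/\epsilon).$$

*Proof:* Scale so that $\mu=1$, and group the reports into phases of $b=\lfloor n/50\rfloor$. During a phase, $\hat x$ lies in the span of the vectors stored at its start and some $b$ coordinate vectors. These subspaces have dimension at most $n/25$, and there are at most $\binom nb\le(50e)^{n/50}\le e^{n/10}$ of them.

Evaluate the output in one additional phase, and leave later phases empty. The scheme is now a phased method that evaluates its output by phase $K=\lfloor N/b\rfloor+2$. On histories that no instance generates, we may define it to stop with output $0$. We show that
$$\epsilon\ge\tfrac1{10}e^{-40K/m}. \tag{15}$$

If $K\le J$, take $g=F-\frac12\|x\|^2$ from Proposition V.1. The minimum of $F$ is zero. So (b), (d) and $\rho^2\ge e^{-15/m}$ give (15).

If $K>J$, put $\vartheta=r_0/(21m)$ and $\tilde x=(x-c)/\vartheta$. After the first $J$ phases, replace $F$ by
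$$F(x)+\vartheta^2\big[\tilde F(\tilde x)-\|\tilde x\|^2+m\big]. \tag{16}$$
The rest of the run is a phased method for the unknown function $\tilde F$. Choose $\tilde F$ by applying Proposition V.1 to that method.

By (b), the added term is nonnegative and vanishes for $\|\tilde x\|\ge20m$. By (c), the function (16) equals $\vartheta^2(\tilde F(\tilde x)+m)$ for $\|\tilde x\|\le21m$. Property (a) is local, so it is preserved. The origin and all earlier evaluation points lie outside the ball $\|x-c\|\le r_0$. Hence $F(0)$ and the earlier replies are unchanged.

Continue for $\lceil K/J\rceil\le2K/J$ epochs in total. The final function equals $\|x-x^*\|^2$ plus a nonnegative constant on a ball of radius $21m\vartheta^{\lceil K/J\rceil}$ about $x^*$. No evaluated point lies in this ball, and the initial gap is at most $9m$. By convexity, $\epsilon\ge\vartheta^{4K/J}$. Since
$$\vartheta^2=\frac{\rho^{2J}}{(420m)^2}\ge e^{-15J/m}m^{-5}\ge e^{-20J/m},$$
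we again obtain (15).

Thus $N\ge b\big(\frac m{40}\ln\frac1{10\epsilon}-2\big)$. The claim follows from $b\ge n/51$, $m\ge100$ and $\epsilon\le0.01$. ∎

A standard accelerated method [5], [14] gives the matching upper bound. We include the short proof.

**Proposition V.3** *(Synchronous updates suffice):* Let the $f_i$ be $\mu$-strongly convex, let $\kappa\ge1$, and let each $x_i$ be constrained to a closed interval $\mathcal X_i$, possibly $\mathbb R$. From a feasible start, $n\lceil2\sqrt\kappa\ln(3/\epsilon)\rceil$ reports suffice to find an $\epsilon$-solution. All reports are feasible, and each agent uses only $L$, $\mu$, its own data and its own prices.

*Proof:* Put $\theta=\kappa^{-1/2}$ and start with $x=w=x^0$. In each round the agents report $y=(1-\theta)x+\theta w$ and compute
$$w_i^+=\arg\min_{s\in\mathcal X_i}\Big\{f_i(s)+\nabla_ig(y)\,s+\frac{\theta L}2(s-w_i)^2\Big\},\qquad x^+=(1-\theta)x+\theta w^+.$$
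Smoothness of $g$, convexity, and the $(\mu+\theta L)$-strong convexity of the subproblem give
$$F(x^+)\le(1-\theta)F(x)+\theta F(x^*)+\tfrac\mu2\|w-x^*\|^2-\tfrac{\mu(1+\theta)}2\|w^+-x^*\|^2.$$
So $F(x)-F(x^*)+\frac{\mu(1+\theta)}2\|w-x^*\|^2$ shrinks by a factor $1+\theta\ge e^{\theta/2}$ per round. Initially it is at most $3(F(x^0)-F(x^*))$. ∎

*Remark 3 (Scope of the lower bound):* Rescaling space places the hard minimizer arbitrarily near $0$, so Theorem V.2 also holds over any box with $0$ in its interior. When $\sqrt\kappa\ge n/\ln n$, the bound is $\Omega(n^2\log(1/\epsilon)/\log n)$. The center-of-gravity method [4] solves the same instances with $O(n^2\log(\kappa/\epsilon))$ reports. Quadratic couplings could not yield the theorem, because $n$ reports reveal their entire Hessian. •

## VI. A Dispatch Example

We apply Theorem IV.4 to a two-agent version of the power model in [1]. A storage device with output $x_1$ and a generator with output $x_2$ serve a unit load, and imbalance has a quadratic cost:
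$$F(x)=\frac{|x_1|^p}p+\frac{x_2^2}2+\frac{(1-x_1-x_2)^2}2,\qquad1<p<2.$$
The last term is $g$, so $u=1-x_1-x_2$. The only point with $x_1=u=0$ is $(0,1)$. It is a crossing, because $\nu(0,1)=1$.

If $p\ge3/2$, rule (3) therefore has no Zeno execution, and by (4) it converges to $x^*$ from every initial state.

If $p<3/2$, then for every $\sigma\in(0,1)$ it stalls from all states sufficiently close to $(0,1)$ that satisfy
$$x_1<0,\qquad0<x_1+x_2-1<|x_1|^{p-1}<2(x_1+x_2-1).$$
These are the conditions (7) after reflection. The optimizer has $x_1^*>0$, but the device issues infinitely many requests before it can switch from charging to discharging.

## VII. Conclusions and Future Work

The Zeno-free guarantee of [1] extends to Lipschitz local gradients and to no weaker modulus of continuity. With the same dynamics, no safe causal trigger goes beyond Osgood's condition. For power-law costs with exponent below $3/2$, stalling occurs from an open set of initial states near every crossing.

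For large $n$ and $\kappa$ with $\sqrt\kappa\le n/\log n$, deterministic schemes need $\Theta(n\sqrt\kappa\log(1/\epsilon))$ reports in the worst case, whether or not their updates are synchronous. Our adversary builds the coupling from the points actually evaluated, so the proof does not cover randomized schemes. Whether they can do better remains open, as does the logarithmic gap for larger $\kappa$.
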